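# A zero–one law for preference inference with general additive value models on analytic Pareto fronts

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiple criteria analysis; Preference learning; Multi-attribute value theory; Robust ordinal regression; Web geometry

## Abstract

A general additive value model infers a preference when all value functions compatible with the given pair-wise statements agree on it. We determine how much it infers about alternatives drawn from a real-analytic Pareto front with $n\ge3$ attributes, positive normals and connected slices. The statements compare $m$ independent random pairs, without error, according to a piecewise smooth additive value function. Only two outcomes are possible. If the front is an indifference surface of a strictly increasing additive function, as the sphere and the simplex are, then almost surely nothing is inferred beyond transitivity, for any $m$. On every other such front, the share of decided pairs tends to one. An explicit differential test separates the two cases. In the second case, for fixed $n\ge4$, and for $n=3$ outside an exceptional class of value functions, all value differences of at least $m^{-1/2}\exp(2\sqrt{\ln n\ln m})$ are eventually decided, uniformly on compact subsets of an open set of full measure. Under a bounded density condition, this fails when the constant $2$ is replaced by $1/3$.

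## 1. Introduction

We study the problem of ordering Pareto-optimal alternatives, evaluated on $n\ge3$ attributes, from holistic statements of the form "$X$ is at least as good as $Y$". The Decision Maker (DM) has an additive value function, of which the analyst knows only that its partial value functions are monotone. In Robust Ordinal Regression, and in the method UTA$^{GMS}$ in particular (Greco, Mousseau, & Słowiński, 2008), a preference is called necessary if it holds for every such function that is compatible with the statements. The approach is also used to guide searches over Pareto fronts (Branke, Greco, Słowiński, & Zielniewicz, 2015).

Spliet and Tervonen (2014) asked what can be inferred in this way about Pareto-optimal alternatives. They characterized inference from one statement, gave sufficient conditions for several statements, and concluded that the model alone is unlikely to be useful for decision support. Later work describes individual inferences through linear programming duality and cancellation (Belahcene, Labreuche, Maudet, Mousseau, & Ouerdane, 2017, 2019), in the tradition of Scott (1964). These descriptions do not say on which sets of alternatives inferences become frequent, or how quickly.

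General results on recovering preferences do not answer this either. Chambers, Echenique, and Lambert (2021, 2023) prove convergence for closed classes of locally strict preferences, or by using dominance between alternatives, and their rates require a finite Vapnik–Chervonenkis (VC) dimension. On a Pareto front there is no dominance, and the general additive model is infinite-dimensional and contains total indifference. Related error bounds are known for ordinal embedding (Arias-Castro, 2017; Ellenberg & Jain, 2019), and inference by agreement has been analyzed for linear classifiers (Hopkins, Kane, & Lovett, 2020).

In this paper, we show that the answer is determined by the shape of the front. We consider analytic fronts with positive normals and connected slices, and error-free statements on independent random pairs from a DM with a piecewise smooth additive value function. If the front is an additive indifference surface, the model almost surely adds nothing to transitivity (Section 2). Otherwise it eventually decides almost every pair (Section 3, Theorem 2). Apart from an exceptional case with three attributes, a value difference of

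$$\varepsilon_m=m^{-1/2}\exp\big(2\sqrt{\ln n\,\ln m}\big) \tag{1}$$

then suffices after $m$ statements, for large $m$, on any compact set that avoids a certain closed null set (Theorem 1). Under a bounded density condition this order is optimal up to the constant inside the exponential (Section 4, Theorem 3). Throughout, $n$ is fixed and $m\to\infty$. Section 5 discusses the consequences and limitations.

## 2. Analysis of additive fronts

Alternatives are points of $\mathbb R^n$, and $X_i$ is the evaluation of $X$ on attribute $i$. A function $v$ is *additive* if $v(X)=\sum_i v_i(X_i)$; we identify it with the tuple $(v_1,\dots,v_n)$. Let $\mathscr U$ be the set of additive functions with non-decreasing $v_i$. For a finite set $P$ of statements, let $\mathscr U^P$ consist of those $v\in\mathscr U$ with $v(X)\ge v(Y)$ for all $(X\succsim Y)\in P$.

**Definition 1.** The preference $A\succsim B$ is *inferred* from $P$ if $v(A)\ge v(B)$ for all $v\in\mathscr U^P$. A pair is *decided* if a preference is inferred in at least one direction.

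**Definition 2.** A set $M\subset\mathbb R^n$ is *additive* if some additive function $w$ is constant on $M$ and each $w_i$ is strictly increasing on the evaluations that occur in $M$.

For finite sets without ties, this property determines whether the model adds anything to transitivity.

**Proposition 1.** *Let $M$ be finite, with no two alternatives sharing an evaluation on any attribute.*

*(i) If $M$ is additive, then for every set $P$ of statements about $M$, the preferences inferred on $M$ are exactly those in the reflexive and transitive closure of $P$.*

*(ii) If $M$ is not additive, then some $P$, satisfied strictly by a member of $\mathscr U$, yields an inference outside its closure.*

**Proof.** (i) Any $g:M\to\mathbb R$ can be written as a function of the first evaluation. For large $\lambda$, the partial functions of $g+\lambda w$ increase on the evaluations in $M$. As $w$ is constant on $M$, it follows that $g$ is the restriction of a member of $\mathscr U$. If $A\succsim B$ is not in the closure, take for $g$ the indicator of $\{X: X\succsim B\text{ is in the closure}\}$. It is compatible with $P$, and $g(B)>g(A)$.

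(ii) The restrictions of $\mathscr U$ to $M$ form a polyhedral cone containing the constants. The cone does not contain $X\mapsto-\sum_iX_i$, for otherwise $M$ would be additive. Hence there is a non-zero $\lambda\in\mathbb R^M$ with $\sum_X\lambda_X=0$ and $\sum_X\lambda_Xv(X)\ge0$ for all $v\in\mathscr U$. No $v$ strictly represents a linear order that puts all $X$ with $\lambda_X<0$ above all $X$ with $\lambda_X>0$. The order by the first attribute is strictly representable.

Thus some linear order is strictly represented by a function $v^\circ\in\mathscr U$, but ceases to be strictly representable when two neighbours, $A$ above $B$, are exchanged. Let $P$ contain all pairs of this order except $A\succsim B$, which is then outside the closure. If $v\in\mathscr U^P$ had $v(B)>v(A)$, then $v+\epsilon v^\circ$ would strictly represent the exchanged order for small $\epsilon>0$. □

We now pass to continuous sets of alternatives.

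**Definition 3.** A *front* is a connected, embedded, real-analytic hypersurface $F\subset\mathbb R^n$ without boundary such that no point of $F$ dominates another, the normal has positive components everywhere, and all slices $\{X\in F:X_i=t\}$ are connected.

Locally, $F$ is a graph $X_n=f(X_1,\dots,X_{n-1})$ with partial derivatives $f_i<0$. The logarithmic trade-off rates $L_{ij}=\ln(f_i/f_j)$, $i,j<n$, are analytic functions on all of $F$.

**Definition 4.** A point of $F$ is *twisted* if the following condition fails there:

$$\begin{cases}\partial_1\partial_2L_{12}=0,&\text{if }n=3;\\ \partial_kL_{ij}=0\ \text{ for all distinct }i,j,k<n,&\text{if }n\ge4.\end{cases} \tag{2}$$

For $n=3$, (2) says that the curvature of the web of slices vanishes (Blaschke & Bol, 1938). For $n\ge4$, it is the separability condition of Leontief (1947). Here these classical conditions are applied to the set of alternatives. They involve derivatives of $f$ up to order $\kappa$, where $\kappa=3$ if $n=3$ and $\kappa=2$ otherwise. Below, smooth means $C^\infty$.

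**Lemma 1.** *Let $p$ be twisted, and let $z$ be a smooth additive function near $p$. If all derivatives of $z|_F$ of orders $1,\dots,\kappa$ vanish at $p$, then $\nabla z(p)=0$.*

**Proof.** The gradient $\nabla z(p)$ is a multiple of the normal. If it is non-zero, all its components are non-zero, and the level set of $z$ through $p$ is the graph of a function $\tilde f$. By the hypothesis, $f$ and $\tilde f$ have the same derivatives up to order $\kappa$ at $p$. Since $\ln(\tilde f_i/\tilde f_j)=\ln|z_i'|-\ln|z_j'|$, condition (2) holds for $\tilde f$. It therefore holds for $f$ at $p$, a contradiction. □

The local part of the next lemma is classical. The passage to a global representation is in the spirit of Chateauneuf and Wakker (1993).

**Lemma 2.** *A front without twisted points is additive. On any other front, the twisted points form an open set of full surface measure.*

**Proof.** The second claim holds because a non-zero analytic function on a connected manifold has a null zero set.

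Suppose that (2) holds everywhere. We claim that locally $L_{ij}=a_i(X_i)-a_j(X_j)$. For $n=3$ this is immediate. For $n\ge4$, $L_{ij}$ depends only on $X_i$ and $X_j$. For $i\ge2$, obtain $a_i$ from $L_{i1}$ by fixing $X_1$ at a common value. Then $L_{ij}=L_{i1}-L_{j1}=a_i-a_j$ for $i,j\ge2$. Consequently $L_{1j}+a_j$ is the same function for all $j\ge2$. It depends only on $X_1$, and we call it $a_1$.

Put $w_i'=e^{a_i}$ for $i<n$. The gradient of $f$ is a negative multiple of that of $\sum_{i<n}w_i$. Hence, near each point, $\sum_{i\le n}w_i=0$ on $F$ for some analytic $w_n$ with $w_n'>0$.

Differentiating this identity in $X_1$ and $X_2$ gives $w_n''/w_n'=-f_{12}/(f_1f_2)$, which does not depend on the choice of $w$. Solving for $X_i$ instead of $X_n$ shows the same for each $\rho_i=w_i''/w_i'$. So $\rho_i$ is defined on all of $F$ and is locally a function of $X_i$. As the slices are connected, it is globally an analytic function of $X_i$. The equations $w_i''=\rho_iw_i'$ now extend one local $w$ analytically to all evaluations, with $w_i'>0$. The extension vanishes on an open part of $F$, and hence on $F$. □

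**Example 1.** For $0\le\gamma<2$, consider the front

$$F_\gamma=\Big\{X\in(0,\infty)^n:\ \sum_iX_i^2+\gamma X_1X_2=1\Big\}.$$

The sphere $F_0$ is additive. For every $\gamma>0$ there are twisted points. Indeed, $\partial_2L_{13}=\gamma/(2X_1+\gamma X_2)$ if $n\ge4$, and for $n=3$,

$$\partial_1\partial_2L_{12}=2\gamma\big[(2X_2+\gamma X_1)^{-2}-(2X_1+\gamma X_2)^{-2}\big].$$

## 3. Analysis of non-additive fronts

The following assumptions hold in the rest of the paper.

- The DM's value function $u$ is additive. Each $u_i$ is strictly increasing, and is smooth with positive derivative except at finitely many points.
- Alternatives are drawn independently from a probability measure $\mu$ with a continuous positive density on a front $F$.
- The $j$th pair drawn gives a statement $X^j\succsim Y^j$ with $u(X^j)\ge u(Y^j)$. The first $m$ statements form $P_m$.

The law of a statement is at most $2\mu\otimes\mu$, with equality where $u(X)>u(Y)$. We say that a property holds *eventually* if, almost surely, it holds for all large $m$. By the Borel–Cantelli lemma, summable failure probabilities suffice for this.

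We first show that, locally, every compatible value function lies uniformly close to a fixed finite-dimensional space. We then use twisting to show that the monotone members of that space distinguish what the DM distinguishes.

### 3.1. Local geometry

**Definition 5.** A point $p\in F$ is *regular* if it is twisted, each $u_i$ is smooth with positive derivative near $p_i$, and for each $i$ the differentials $du$ and $dX_i$ are linearly independent on the tangent space at $p$.

**Lemma 3.** *If $F$ has a twisted point, the regular points form an open set of full measure.*

**Proof.** Openness is clear, and the first two requirements exclude a null set. Suppose that $du$ is a multiple of $dX_i$ on a set of the remaining points with positive measure, and let $p$ be a density point of that set. Choose coordinates $(t,y)$ on $F$ with $t=X_i$ and $y(p)=0$. The smooth functions $\partial u/\partial y$ vanish on a set of density one at $p$, so they vanish to infinite order at $p$. The additive function $z(X)=u(X)-u|_F(X_i,0)$ then vanishes on $F$ to infinite order at $p$. But $z_j'=u_j'>0$ for $j\ne i$, contrary to Lemma 1. □

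Fix a regular point $p$. After increasing affine changes of scale, $p=0$ and the tangent plane is $H=\{\sum_iX_i=0\}$. Near $0$, the front consists of the points $\xi+q(\xi)\mathbf 1$, $\xi\in H$, where $q(\xi)=O(|\xi|^2)$ and $\mathbf 1=(1,\dots,1)$.

Since $n\ge3$, any two of the functions $X_1,\dots,X_n,u$ have independent differentials at $p$. Take $r>0$ so small that all points of $F\cap(-3r,3r)^n$ are regular, and any two of these functions can be completed to a coordinate system there. Put

$$I=[-r,r],\qquad \Omega=F\cap(-r,r)^n,\qquad \Omega'=F\cap(-2r,2r)^n.$$

The letters $C$ and $c$ denote positive constants that may depend on $F,u,\mu$ and the chosen neighbourhoods, but not on $m$ or the sample. For small $r$ we have three facts.

**(F1)** On $\Omega'$, any one or two of $X_1,\dots,X_n,u$ have a bounded density under $\mu$. This follows from the choice of coordinates.

**(F2)** The set $\Omega$ is connected. For small $\delta$, every $X\in F$ with $\max_i|X_i|\le r+\delta$ is within distance $C\delta$ of $\Omega$. Indeed, replacing $\xi$ by $(1-\sigma)\xi$ moves $X$ to $(1-\sigma)X+O(\sigma r^2)$. Use $0\le\sigma\le1$ for the first claim and $\sigma=3\delta/r$ for the second.

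**(F3)** For each $i$ and $t\in I$ there are $X\in\Omega'$ and $Y\in\Omega$ with $u(X)=u(Y)$, $X_i=t$, and $|X_j|<r$ for $j\ne i$. Indeed, $F$ contains a point $X$ with $X_i=t$ and all other evaluations $-t/(n-1)+O(r^2)$. If $|t|<r$, take $Y=X$. Otherwise move slightly from $X$, keeping $u$ fixed and decreasing $|X_i|$.

Let $(s,y)$ be coordinates on $F\cap(-3r,3r)^n$ with $s=u$. The indifferent pairs

$$\Gamma'=\{(X,Y)\in\Omega'\times\Omega':u(X)=u(Y)\}$$

form a manifold with coordinates $(s,y,y')$. Let $\nu$ be Lebesgue measure in these coordinates, and let $\Gamma=\Gamma'\cap(\Omega\times\Omega)$. Each of the $2n$ evaluations of a pair has a bounded density under $\nu$. Any two of them have independent differentials on $\Gamma'$; for $X_i$ and $Y_j$ this holds because each can be varied alone at fixed $s$.

### 3.2. Additive functions that preserve indifference

For an additive $h$ with partial functions on $I$, write

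$$\|h\|_1=\sum_i\int_I|h_i|,\qquad \|h\|_\infty=\max_i\sup_I|h_i|,\qquad \Delta h(X,Y)=h(X)-h(Y).$$

The operator $\Delta:L^1(I)^n\to L^1(\Gamma,\nu)$ is bounded. Let $Z$ be its kernel. The next proof uses compactness of conditional expectations, a device familiar from additive regression (Breiman & Friedman, 1985).

**Lemma 4.** *The space $Z$ is finite-dimensional. Each $z\in Z$ has smooth partial functions on $I$, and $z=\varphi_z(u)$ on $\Omega$ for a smooth function $\varphi_z$ on the open interval $u(\Omega)$. The derivatives $z_i'$ and $\varphi_z'$ are bounded by $C\|z\|_\infty$. Moreover, for all $h$,*

$$\min_{z\in Z}\|h-z\|_1\le C\int_\Gamma|\Delta h|\,d\nu. \tag{3}$$

**Proof.** Fix $i$. By (F3) and compactness of $I$, there is a smooth $\chi\ge0$, compactly supported in $\Gamma'$, with two properties. All evaluations other than $X_i$ lie in $(-r,r)$ on its support, and the density of $X_i$ under $\chi\nu$ is positive on $I$.

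A submersion maps a smooth compactly supported density to a smooth density. So the density of $X_i$ is smooth, as is its joint density with any other evaluation. Averaging $\Delta h$ under $\chi\nu$, conditionally on $X_i=t$, gives for almost all $t\in I$

$$h_i(t)=\mathbb E[\Delta h\mid X_i=t]+\sum_j\int_Ik_{ij}(t,t')h_j(t')\,dt',$$

with smooth kernels $k_{ij}$. Thus $h=R\Delta h+Qh$, where $R$ is bounded and $Q$ is a compact operator whose values are smooth.

On $Z$ we have $z=Qz$, so $Z$ is finite-dimensional and its members are smooth. If (3) failed, there would be $h^k$ with $\|h^k\|_1=\operatorname{dist}(h^k,Z)=1$ and $\Delta h^k\to0$. A subsequence of $Qh^k$, and hence of $h^k$, would converge. Its limit would belong to $Z$, a contradiction.

Finally, $\Delta z=0$ everywhere on $\Gamma$ by continuity. Hence $z=\varphi_z(u)$, with $\varphi_z'=\partial z/\partial s$. The derivative bounds follow because all norms on $Z$ are equivalent. □

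Call an additive function $v$ *normalized* if all $v_i(0)=0$ and $\|v\|_\infty=1$. Let $Z_+$ be the compact set of normalized $z\in Z$ for which $\varphi_z$ and all $z_i$ are non-decreasing. The following lemma is the step that fails on an additive front.

**Lemma 5.** *If $z\in Z_+$ and $\varphi_z'(s)=0$ for some $s\in u(\Omega)$, then $n=3$ and $\varphi_z'''(s)\ne0$.*

**Proof.** We first show that $\nabla z$ vanishes nowhere on $\Omega$. Let $N$ be the positive unit normal, and put $\theta_i=u_i'/N_i$. Since $z-\varphi_z(u)$ vanishes on $\Omega$, there is a function $\lambda$ on $\Omega$ with

$$z_i'/N_i=\varphi_z'(u)\,\theta_i+\lambda\qquad\text{for all }i. \tag{4}$$

Suppose that $\nabla z(X^\circ)=0$. At $X^\circ$, at least two of the $\theta_i$ exceed their minimum, as otherwise $du$ would be a multiple of some $dX_i$. So there are distinct $a,b,k$ with $\theta_a,\theta_b>\theta_k$ near $X^\circ$. By (4),

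$$z_a'/N_a=z_k'/N_k+\varphi_z'(u)(\theta_a-\theta_k),$$

and both terms on the right are non-negative. Near $X^\circ$, therefore, $z_a'(X_a)=0$ forces $\varphi_z'(u(X))=\lambda(X)=0$, and so $\nabla z(X)=0$. The same holds with $b$ in place of $a$.

It follows that $\nabla z=0$ at the nearby points with $X_a=X_a^\circ$. On these points $X_b$ ranges over a neighbourhood of $X_b^\circ$, where $z_b'$ must vanish. Hence $\nabla z=0$ on a neighbourhood of $X^\circ$ in $F$. The zero set of $\nabla z$ is thus open and closed in $\Omega$, so it equals $\Omega$. By (F3), every $z_i$ is constant, contrary to the normalization.

Now $\varphi_z'\ge0$ and $\varphi_z'(s)=0$ imply $\varphi_z''(s)=0$. At a point of $\Omega$ with $u=s$, the derivatives of $z|_F$ of orders one and two vanish. Those of order three also vanish if $\varphi_z'''(s)=0$. Lemma 1 gives the claim. □

### 3.3. Value functions compatible with random statements

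Put

$$D=\exp\big(2\sqrt{\ln(2n)\ln m}\big),\qquad \eta_m=D^{3/4}m^{-1/2}.$$

Then $D=m^{o(1)}$, and $D$ grows faster than every power of $\ln m$. Also $\eta_m=o(\varepsilon_m)$, because $\frac94\ln(2n)<4\ln n$ for $n\ge3$.

For large $m$, choose $\delta\in[\sqrt{D/m},2\sqrt{D/m}]$ with $r/\delta$ an integer. Let $\lceil X\rceil$ and $\lfloor X\rfloor$ denote rounding of all evaluations up and down to multiples of $\delta$. A *node* is a pair $(i,t)$ with $t\in I\cap\delta\mathbb Z$. There are $d=n(2r/\delta+1)$ nodes.

The first estimate says that compatible functions nearly preserve indifference on average.

**Lemma 6.** *Eventually, all normalized $v\in\mathscr U^{P_m}$ and all $z\in Z$ satisfy*

$$\int_\Gamma|\Delta v|\,d\nu\le C\Big(\delta+\frac{\ln m}{D}\|v-z\|_\infty\Big). \tag{5}$$

**Proof.** We use the following bound of Blumer, Ehrenfeucht, Haussler, and Warmuth (1989). For a finite class of sets of VC dimension at most $d$, with probability at least $1-m^{-2}$, every set that contains none of $m$ independent sample points has probability at most $Cd\ln m/m$.

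Apply it to the sets

$$E_v=\{(X,Y)\in\Omega\times\Omega:\ v(\lceil X\rceil)<v(\lfloor Y\rfloor)\}.$$

Membership is a homogeneous linear inequality in the $d$ node values of $v$, so the VC dimension is at most $d$. If $v$ is compatible, monotonicity shows that $E_v$ contains no statement. Eventually, each such $E_v$ has probability at most $C\ln m/(m\delta)$.

Let $\Gamma_0$ consist of the pairs in $\Gamma$ with all evaluations in $[-r+2\delta,r-2\delta]$, so that $\nu(\Gamma\setminus\Gamma_0)\le C\delta$. Let

$$\Gamma_1=\{(X,Y)\in\Gamma_0:\ v(X+2\delta\mathbf 1)<v(Y-\delta\mathbf 1)\}.$$

Obtain $X^\tau$ from $X$ by adding $\tau$ to the coordinate $s$. For $0<\tau<c\delta$, this changes each evaluation by less than $\delta$. Thus $(X,Y)\in\Gamma_1$ implies $(X^\tau,Y)\in E_v$ and $u(X^\tau)>u(Y)$. The map $(s,y,y',\tau)\mapsto((s+\tau,y),(s,y'))$ preserves Lebesgue measure. Hence $E_v$ has probability at least $c\delta\,\nu(\Gamma_1)$, and $\nu(\Gamma_1)\le C\ln m/D$.

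On $\Gamma_1$ we use $|\Delta v|=|\Delta(v-z)|\le2n\|v-z\|_\infty$. On $\Gamma_0\setminus\Gamma_1$,

$$v(Y)-v(X)\le[v(Y)-v(Y-\delta\mathbf 1)]+[v(X+2\delta\mathbf 1)-v(X)].$$

The right side is non-negative. Its integral is at most $C\delta$, since the evaluations have bounded densities and $\int_{-r}^{r-2\delta}[v_i(t+2\delta)-v_i(t)]\,dt\le4\delta$. This proves (5) for the negative part of $\Delta v$. The positive part has the same integral, by exchanging $X$ and $Y$. □

An average bound is insufficient, because a compatible function can block an inference by deviating only at the evaluations of $A$ and $B$. The second estimate excludes this: a large deviation at one node forces comparable deviations at many others.

**Lemma 7.** *Eventually, all $v\in\mathscr U^{P_m}$ and all $z\in Z$ satisfy*

$$\|v-z\|_\infty\le CD^{1/4}\big(\|v-z\|_1+\delta\|z\|_\infty\big). \tag{6}$$

**Proof.** Call a statement $X\succsim Y$ *tight* if $u(X)-u(Y)\le\delta$ and $\lceil X\rceil,\lfloor Y\rfloor\in I^n$. Its $2n$ positions hold the *left nodes* $(i,\lceil X_i\rceil)$ and the *right nodes* $(i,\lfloor Y_i\rfloor)$. For sets of nodes $T'\subseteq T$, let $e(T',T)$ count the tight statements with a node of $T'$ and a node of $T$ at distinct positions. Eventually the following hold.

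(a) Every node is a left node of at least $cD$ tight statements, and a right node of at least $cD$ tight statements.

(b) For all $T'\subseteq T$, $\;e(T',T)\le CD\delta|T'||T|+4|T|\ln m$.

For (a), the map $(X,Y)\mapsto(X_i,u(X)-u(Y))$ is a submersion near each pair given by (F3). By compactness of $I$, a statement is tight with a prescribed left node with probability at least $c\delta^2$. Exchanging $X$ and $Y$ in (F3) gives the same for right nodes. Chernoff's bound and a union bound prove (a).

For (b), a statement is tight with prescribed nodes at two prescribed positions with probability at most $C\delta^3$. This follows from (F1): if the positions belong to the same alternative, use their joint density and the density of $u$ at the other alternative; otherwise use the densities of $X_i$ and $(Y_j,u(Y))$. So $e(T',T)$ is binomial with mean at most $CD\delta|T'||T|$. A binomial variable exceeds twice its mean plus $x$ with probability at most $e^{-x}$. There are at most $(2d)^k\le m^k$ pairs $T'\subseteq T$ with $|T|=k$. Taking $x=4k\ln m$ and summing over $k$ proves (b).

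Now put $h=v-z$. Let $\omega_0$ be any number exceeding $C_0(\|h\|_1+\delta\|z\|_\infty)$, where $C_0$ is a large constant. As $v_i$ is monotone and $|z_i'|\le C\|z\|_\infty$,

$$h_i(t')\ge h_i(t)-\omega_0/2\qquad\text{for }t\le t'\le t+\delta\text{ in }I. \tag{7}$$

For a tight statement, $v(\lceil X\rceil)\ge v(\lfloor Y\rfloor)$. Also $|z(\lceil X\rceil)-z(\lfloor Y\rfloor)|\le C\delta\|z\|_\infty$, by (F2) and Lemma 4. Therefore

$$h(\lfloor Y\rfloor)-h(\lceil X\rceil)\le\omega_0. \tag{8}$$

Let $\omega_k=(2n)^k\omega_0$, and let $T_k$ be the set of nodes with $|h_i(t)|>\omega_k$. By (7), a positive node of $T_0$ has $h_i>\omega_0/2$ on $[t,t+\delta]$, and a negative one has $h_i<-\omega_0/2$ on $[t-\delta,t]$. Allowing for the $2n$ end nodes,

$$|T_0|\le2n+\frac{2\|h\|_1}{\delta\omega_0}\le\frac3{C_0\delta}.$$

Suppose a positive node of $T_{k+1}$ is a right node of a tight statement, or a negative one is a left node. By (8), one of the other $2n-1$ positions holds a node of $T_k$. Each statement is counted at most $2n$ times in this way, so (a) and (b) give

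$$\frac{cD}{2n}|T_{k+1}|\le e(T_{k+1},T_k)\le\frac{3CD}{C_0}|T_{k+1}|+4|T_k|\ln m.$$

For large $C_0$ and $m$, it follows that $|T_{k+1}|\le D^{-1/2}|T_k|$. Since $|T_0|\le d<\sqrt m$, the set $T_k$ is empty for the least integer $k\ge\ln m/\ln D$. For this $k$, we have $(2n)^k\le2nD^{1/4}$. Inequality (7) extends the bound from the nodes to all of $I$, which proves (6). □

**Corollary 1.** *Eventually, each normalized $v\in\mathscr U^{P_m}$ has a $z\in Z$ with $\|v-z\|_\infty\le C\eta_m$. Almost surely, the largest distance from such a $z$ to $Z_+$ tends to zero.*

**Proof.** Take $z$ nearest to $v$ in $\|\cdot\|_1$. Then $\|z\|_1\le2\|v\|_1$, so $\|z\|_\infty\le C$. By (3), (5) and (6),

$$\|v-z\|_\infty\le CD^{1/4}\delta+CD^{-3/4}(\ln m)\|v-z\|_\infty.$$

The last coefficient tends to zero, and $D^{1/4}\delta\le2\eta_m$. This gives the first claim.

Any sequence of such $z$, with $m\to\infty$, has a limit point $z^*\in Z$. It is a uniform limit of the corresponding $v$. Hence it is normalized and monotone, and it satisfies every statement with $X,Y\in\Omega$. These statements are almost surely dense among the pairs in $\Omega\times\Omega$ with $u(X)>u(Y)$. Thus $\varphi_{z^*}$ is non-decreasing, and $z^*\in Z_+$. □

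### 3.4. The zero–one law

The next lemma supplies statements that connect prescribed value levels. Put $\beta=m^{-1/2}\ln m$, so that $\beta=o(\eta_m)$.

**Lemma 8.** *Let $V,V'$ be open sets of regular points, and let $J\subset u(V)$ and $J'\subset u(V')$ be compact. Eventually, for all $s\in J$ and $s'\in J'$ with $s\ge s'$, some statement in $P_m$ has*

$$X\in V,\qquad Y\in V',\qquad u(X)\in[s,s+2\beta],\qquad u(Y)\in[s'-2\beta,s'].$$

**Proof.** Each of the two intervals contains an open cell of the grid $\beta\mathbb Z$. There are $O(\beta^{-2})$ relevant pairs of cells. As $u$ is a submersion, compactness shows that a statement realizes a given pair, with $X\in V$ and $Y\in V'$, with probability at least $c\beta^2$. All $m$ statements miss it with probability at most $\exp(-c\ln^2m)$. □

**Lemma 9.** *Let $p'\in\Omega$.*

*(i) Suppose that $\varphi_z'(u(p'))>0$ for all $z\in Z_+$. Then $p'$ has an open neighbourhood $V\subset\Omega$ such that, eventually, $A\succsim B$ is inferred for all $A,B\in V$ with $u(A)-u(B)\ge C\eta_m$.*

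*(ii) Without this hypothesis, the same holds with $C\eta_m^{1/3}$ in place of $C\eta_m$.*

**Proof.** Let $v\in\mathscr U^{P_m}$. If all $v_i$ are constant on $I$, then $v(A)=v(B)$. Otherwise normalize $v$, and take $z$ from Corollary 1. Then $|v-\varphi_z(u)|\le C\eta_m$ on $\Omega$. Let $J\subset u(\Omega)$ be a small compact interval around $u(p')$, and put $V=\{X\in\Omega:u(X)\in\operatorname{int}J\}$.

(i) By compactness, $J$ can be chosen so that $\varphi_z'\ge c$ on $J$ for all $z$ near $Z_+$. Then $v(A)-v(B)\ge c(u(A)-u(B))-C\eta_m$, as required.

(ii) By Lemma 5, we can instead ensure that $|\varphi_z'|+|\varphi_z'''|\ge c$ and $|\varphi_z^{(4)}|\le C$ on $J$. Oscillation on $[0,1]$ is a norm on cubic polynomials without constant term. Taylor's formula therefore shows that $\varphi_z$ has oscillation at least $c\ell^3$ on every subinterval of $J$ of small length $\ell$. Lemma 8, applied with both open sets equal to $\Omega$, and compatibility of $v$ give

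$$\varphi_z(s)\ge\varphi_z(s')-C\eta_m\qquad\text{for }s\ge s'\text{ in }J. \tag{9}$$

By (9), all values of $\varphi_z$ on $[u(B),u(A)]$ lie between $\varphi_z(u(B))-C\eta_m$ and $\varphi_z(u(A))+C\eta_m$. If $u(A)-u(B)\ge\ell$, it follows that $v(A)-v(B)\ge c\ell^3-C\eta_m$. Take for $\ell$ a large multiple of $\eta_m^{1/3}$. □

Part (ii) is needed only in one special situation.

**Definition 6.** The function $u$ is *exceptional* if $n=3$ and, on some non-empty open set of regular points, three smooth additive functions that are linearly independent modulo constants are all functions of $u$.

In that case the level curves of $X_1,X_2,X_3,u$ form a four-web of maximal rank. By a theorem of Lie, all such webs arise from plane quartic curves (Blaschke & Bol, 1938). We do not use this fact in the proofs.

**Theorem 1.** *Let $F$ have a twisted point. Put $\rho_m=\varepsilon_m$ if $u$ is not exceptional, which is always the case for $n\ge4$, and $\rho_m=\varepsilon_m^{1/3}$ otherwise. There is an open set $G\subset F$ with $\mu(G)=1$ and the following property. For every compact $K\subset G$, almost surely for all large $m$,*

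$$A\succsim B\text{ is inferred from }P_m\quad\text{for all }A,B\in K\text{ with }u(A)-u(B)\ge\rho_m.$$

**Proof.** Suppose first that $u$ is not exceptional. We check that Lemma 9(i) applies at almost every $p'\in\Omega$. For $n\ge4$ it applies everywhere, by Lemma 5.

For $n=3$, the space $\{\varphi_z':z\in Z\}$ has dimension at most two. It contains the constants, since $u\in Z$. So its members have the form $a+b\psi$ for a fixed function $\psi$. If $z\in Z_+$, then $\varphi_z'\ge0$, and its zeros are isolated by Lemma 5. Its zero set, if non-empty, is the set of global minima or the set of global maxima of $\psi$. Thus at most two such zero sets occur, and both are countable. The corresponding level sets of $u$ in $\Omega$ are null.

Let $G$ be the union of the neighbourhoods given by Lemma 9(i), over all regular $p$. If $u$ is exceptional, use Lemma 9(ii) instead. By Lemma 3, $\mu(G)=1$. Within each of these neighbourhoods, a value difference of $\rho_m/4$ eventually suffices for inference, since $\eta_m=o(\varepsilon_m)$.

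Write $K$ as a finite union of compact sets $K_a$, each contained in one such neighbourhood $V_a$. Apply Lemma 8 to every pair $V_a,V_b$, with compact neighbourhoods of $u(K_a)$ and $u(K_b)$. Let $A\in K_a$ and $B\in K_b$ satisfy $u(A)-u(B)\ge\rho_m$, and take $s=u(A)-\rho_m/2$ and $s'=u(B)+\rho_m/2$. We obtain a statement $X\succsim Y$ with

$$X\in V_a,\qquad Y\in V_b,\qquad u(A)-u(X)\ge\rho_m/4,\qquad u(Y)-u(B)\ge\rho_m/4.$$

Every compatible $v$ then satisfies $v(A)\ge v(X)\ge v(Y)\ge v(B)$. □

Let $\pi_m$ be the share of pairs decided by $P_m$, measured by $\mu\otimes\mu$.

**Theorem 2 (zero–one law).** *Let $F$ be a front, and let $u$ and $\mu$ satisfy the assumptions at the beginning of this section.*

*(i) If $F$ is additive, then almost surely $\pi_m=0$ for every $m$.*

*(ii) If $F$ is not additive, then almost surely $\pi_m\to1$.*

*Case (i) occurs if and only if (2) holds everywhere on $F$. In particular, which case occurs depends on neither $u$ nor $\mu$.*

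**Proof.** Slices are null sets. So, almost surely, the $2m$ sampled alternatives together with almost any further pair have no evaluation in common. If $F$ is additive, Proposition 1(i) shows that the further pair is undecided.

If $F$ has a twisted point, Theorem 1 applies. Exhausting $G$ by countably many compact sets shows that, almost surely, every pair in $G\times G$ with $u(A)\ne u(B)$ is decided for large $m$. Ties have measure zero, as $u$ is a submersion on $G$. Hence $\pi_m\to1$.

The two conclusions are incompatible, so an additive front has no twisted point. Lemma 2 gives the converse. □

For a finite set $M$ drawn from $\mu$, the two cases require very different numbers of statements. On an additive front, any $m$ statements, however chosen, decide at most $m(m+1)/2$ pairs, because a decided pair must be connected in the graph of statements. Deciding a fixed share of the pairs thus takes a number of statements at least proportional to $|M|$. On a non-additive front, comparing $m$ disjoint pairs decides an expected share of at least $\mathbb E\pi_m-4m/|M|$. For large $M$, any expected share below one is then reached with a number of statements independent of $|M|$.

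## 4. Limits of inference

The exponential factor in (1) comes from the iteration in Lemma 7. We now show that such a factor is necessary. The construction reverses that iteration: we raise the value of one alternative, and repair the violated statements by successively smaller raises.

**Theorem 3.** *Suppose in addition that any one or two of the variables $u_1(X_1),\dots,u_n(X_n),u(X)$ have a bounded density under $\mu$. Put*

$$\varepsilon_m^-=m^{-1/2}\exp\big(\tfrac13\sqrt{\ln n\,\ln m}\big).$$

*For each $B\in F$, with probability at least $1-m^{-1/6+o(1)}$, no preference $A\succsim B$ with $A\in F\setminus\{B\}$ and $u(A)-u(B)\le\varepsilon_m^-$ is inferred from $P_m$.*

**Proof.** Replace the evaluations by their partial values, so that $u_i(x)=x$. Put $\omega_t=2\varepsilon_m^-n^{-t}$ and $g_j=u(X^j)-u(Y^j)$.

*Construction.* Let $X^0=B$, and give index $0$ generation $0$. Having defined generation $t$, give generation $t+1$ to each unassigned statement $j$ for which

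$$Y_i^j\in[X_i^{j'},X_i^{j'}+\omega_t]\quad\text{and}\quad g_j\le n\omega_t \tag{10}$$

for some attribute $i$ and some index $j'$ of generation $t$. Choose one such $j'$ and $i$ as the *parent* and *link attribute* of $j$.

Indices that receive a generation are *active*. An active $j$ of generation $t$ *covers* the interval $[X_i^j,X_i^j+\omega_t]$ on each attribute $i$. Define $v_i(x)$ as the maximum of $x$ and the right endpoints of those intervals on attribute $i$ whose left endpoints are at most $x$.

Then $v\in\mathscr U$ and $v\ge u$. The raise $v_i(x)-x$ is at most the length of the longest interval covering $x$, and is zero if there is none. For an active $j$ of generation $t$,

$$v(X^j)-u(X^j)\ge n\omega_t. \tag{11}$$

If $A\ne B$, then $A_i<B_i$ for some $i$, as $A$ does not dominate $B$. This evaluation is not covered by index $0$, so $v(A)-u(A)\le(n-1)\omega_0+\omega_1$. If also $u(A)-u(B)\le\omega_0/2$, then

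$$v(B)-v(A)\ge\omega_0\big(\tfrac12-\tfrac1n\big)>0.$$

It remains to show that $v$ is compatible with high probability.

*Compatibility.* A *collision* occurs if an active statement $j$ has an evaluation $Y_k^j$, with $k$ different from its link attribute, that is covered by some active $j'$. Suppose there is no collision.

A statement with $v(Y^j)-u(Y^j)\le g_j$ is satisfied by $v$. For any other statement, let $t$ be the least generation covering an evaluation of $Y^j$. Then $g_j<n\omega_t$, so $j$ is active with generation at most $t+1$. Only its link attribute is covered. By (11),

$$v(Y^j)-u(Y^j)\le\omega_t=n\omega_{t+1}\le v(X^j)-u(X^j),$$

and this statement is satisfied too.

*Probability of a collision.* Given a parent, the density assumption bounds the probability of (10) by $C\omega_t^2$. Summing over the index and link attribute gives the factor $b_t=Cm\omega_t^2=b_0n^{-2t}$. Completing the square in the exponent,

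$$\Lambda:=\sum_{t\ge0}\prod_{l<t}b_l=\sum_{t\ge0}(nb_0)^tn^{-t^2}\le C\exp\Big(\frac{\ln^2(nb_0)}{4\ln n}\Big)=m^{1/9+o(1)}.$$

In a collision, the parent paths from $0$ to $j$ and to $j'$ form a tree of distinct indices. It has a common initial path and two branches, any of which may be empty. Every edge satisfies (10), and in addition $|Y_k^j-X_k^{j'}|\le\omega_0$.

Fix such a labelled tree, and reveal its statements with parents before children. Reveal $j'$ last if it is a descendant of $j$, and $j$ last otherwise. Let $t+1$ be the depth of the last statement and $i$ its link attribute. Given the earlier statements, it meets its conditions with probability at most $C\omega_t^2\omega_0$:

- If it is $j$ and $j\ne j'$, use the bounded densities of $u(X)$ and $(Y_i,Y_k)$.
- If it is $j'$, including the case $j'=j$, use those of $(X_k,u(X))$ and $Y_i$.

The additional condition therefore contributes a factor $C\omega_0$. Since $b_t$ decreases, summation over the common path and over each branch contributes at most $\Lambda$ each. A collision has probability at most $C\omega_0\Lambda^3=m^{-1/6+o(1)}$. □

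The hypotheses of Theorems 1 and 3 hold together whenever $\mu$ is conditioned on a sufficiently small coordinate ball around a regular point. The densities are bounded by (F1). The slices are connected because a small ball remains convex under a smooth change of coordinates. For every non-exceptional $u$, the value difference needed for inference on such a front lies between $\varepsilon_m^-$ and $\varepsilon_m$. In particular, no bound of the form $m^{-1/2}(\ln m)^a$ is valid.

## 5. Discussion

For analytic fronts, Theorem 2 answers the large-sample form of the question of Spliet and Tervonen (2014). On additive fronts their negative assessment holds in an exact form: for alternatives without tied evaluations, the linear programs return the transitive closure and nothing else. On all other fronts, additivity and monotonicity alone eventually decide almost every comparison. The three theorems are unchanged if compatible functions must be strictly increasing, since a small multiple of $u$ can be added to any of them.

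The distinction matters for the design of experiments. The simplex and the sphere are convenient sources of Pareto-optimal test alternatives, and they are the fronts of the benchmark problems DTLZ1–DTLZ4 (Deb, Thiele, Laumanns, & Zitzler, 2005). Both are additive. An experiment that counts necessary preferences of the general additive model among alternatives sampled from these surfaces therefore measures only transitivity. Example 1 shows that an arbitrarily small deformation of the sphere changes the limiting share of decided pairs from zero to one. Condition (2) can be checked before any statement is elicited.

The positive results are asymptotic. We have not estimated how large $m$ must be, and the results are consistent with inferences being rare for the few statements that one person can give. They also assume error-free statements. For exceptional value functions with three attributes, the zero–one law holds, but we have proved only the weaker bound $\varepsilon_m^{1/3}=m^{-1/6+o(1)}$ and do not claim that it is optimal. The rate in that case, and the number of statements needed on nearly additive fronts, remain open.

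## References

Arias-Castro, E. (2017). Some theory for ordinal embedding. *Bernoulli*, 23, 1663–1693.

Belahcene, K., Labreuche, C., Maudet, N., Mousseau, V., & Ouerdane, W. (2017). Explaining robust additive utility models by sequences of preference swaps. *Theory and Decision*, 82, 151–183.

Belahcene, K., Labreuche, C., Maudet, N., Mousseau, V., & Ouerdane, W. (2019). Comparing options with argument schemes powered by cancellation. In *Proceedings of IJCAI 2019*.

Blaschke, W., & Bol, G. (1938). *Geometrie der Gewebe*. Springer.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 929–965.

Branke, J., Greco, S., Słowiński, R., & Zielniewicz, P. (2015). Learning value functions in interactive evolutionary multiobjective optimization. *IEEE Transactions on Evolutionary Computation*, 19, 88–102.

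Breiman, L., & Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *Journal of the American Statistical Association*, 80, 580–598.

Chambers, C. P., Echenique, F., & Lambert, N. S. (2021). Recovering preferences from finite data. *Econometrica*, 89, 1633–1664.

Chambers, C. P., Echenique, F., & Lambert, N. S. (2023). Recovering utility. arXiv:2301.11492.

Chateauneuf, A., & Wakker, P. (1993). From local to global additive representation. *Journal of Mathematical Economics*, 22, 523–545.

Deb, K., Thiele, L., Laumanns, M., & Zitzler, E. (2005). Scalable test problems for evolutionary multiobjective optimization. In *Evolutionary Multiobjective Optimization* (pp. 105–145). Springer.

Ellenberg, J. S., & Jain, L. (2019). Convergence rates for ordinal embedding. arXiv:1904.12994.

Greco, S., Mousseau, V., & Słowiński, R. (2008). Ordinal regression revisited: Multiple criteria ranking using a set of additive value functions. *European Journal of Operational Research*, 191, 415–435.

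Hopkins, M., Kane, D. M., & Lovett, S. (2020). The power of comparisons for actively learning linear classifiers. In *Advances in Neural Information Processing Systems 33*.

Leontief, W. (1947). Introduction to a theory of the internal structure of functional relationships. *Econometrica*, 15, 361–373.

Scott, D. (1964). Measurement structures and linear inequalities. *Journal of Mathematical Psychology*, 1, 233–247.

Spliet, R., & Tervonen, T. (2014). Preference inference with general additive value models and holistic pair-wise statements. *European Journal of Operational Research*, 232, 607–612.
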